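# A short proof of asymptotic normality for method of moments estimators of the extremal index

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bücher and Jennessen proved that their rank-based CFG-type estimator of the extremal index is asymptotically normal, for both disjoint and sliding blocks. We give a short proof that uses no weak convergence of empirical processes. By monotonicity, the rank statistic lies between two smoothed versions of itself, and these can be linearized with second moments alone. The same argument covers both block schemes and the madogram and root estimators. Several of the original hypotheses turn out to be unnecessary, including the whole technical condition imposed for the CFG-type estimator.

## 1. Introduction

Large values of a stationary time series tend to arrive in groups. The extremal index $\theta$ quantifies this effect: under mild conditions, $1/\theta$ is the limiting mean size of a group (Leadbetter, 1983; Hsing et al., 1988). Estimators of $\theta$ built from the ranks of block maxima are attractive because the block length is their only tuning parameter. Northrop (2015) proposed such an estimator, and Berghaus and Bücher (2018) found its limit law. Bücher and Jennessen (2020a), henceforth BJ, embedded it in a family of moment estimators. Their main result, Theorem 4.1, concerns the logarithmic moment, which gives an analogue of the CFG-estimator of Capéraà et al. (1997).

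The proof in BJ rests on a functional central limit theorem of Robert (2009), on parts of the proofs in Berghaus and Bücher (2018), and on sixteen auxiliary lemmas. Weighted convergence of the tail empirical process is assumed in order to control the singularity of the logarithm, and the two block schemes are treated separately. We know of no other proof of that theorem. For the first moment and disjoint blocks, Berghaus and Bücher (2018, Remark 3.5) sketch a second route, again through a functional limit theorem of Robert. Later work on related bounded statistics also uses empirical process convergence (Bücher and Jennessen, 2020b).

The difficulty is that the statistic has the form $\int \hat g\,\mathrm d\hat H$, where both the function $\hat g$ and the empirical law $\hat H$ of the rescaled block maxima depend on the data. As in Chernoff and Savage (1958), one must dispose of a cross term $\int(\hat g-g)\,\mathrm d(\hat H-\mathbb E\hat H)$, with $g$ deterministic. It has to be $o_{\mathbb P}(k^{-1/2})$, where $k$ is the number of disjoint blocks.

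Our proof uses the fact that $\hat g$ is monotone. Spreading each atom of $\hat H$ over an interval of length $\tau$ to its left, or to its right, therefore bounds the statistic from either side. If $\tau\ll k^{-1/2}$, the displacement is negligible. If $\tau\gg k^{-1}$, the resulting densities have small variance, and the Cauchy–Schwarz inequality removes the cross term. We take $\tau=k^{-2/3}$. This leaves a power of $k$ to spare, which absorbs the singularity of the logarithm. What remains is the average of a single block functional, and one Poisson covariance formula yields all the limiting variances.

The other ingredients are known. Bracketing by monotonicity is familiar from the Glivenko–Cantelli theorem. The form of the linear term is anticipated by Robert (2009, Theorem 4.2) and Berghaus and Bücher (2018, Section 4), and is implicit in BJ. The final step is Bernstein's blocking method, applied to sliding blocks as in Robert et al. (2009).

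Section 2 defines the estimators, Section 3 lists the assumptions, Section 4 states the results, and Section 5 concludes. The proofs are in Appendix A and use three lemmas from Appendix B. References to BJ follow the arXiv version.

## 2. Definition of estimators

Let $X_1,X_2,\dots$ be strictly stationary with continuous distribution function $F$, and put $U_s=F(X_s)$. For a sample size $n$ and a block length $b=b_n$, write $k=k_n=n/b$ and
$$
M_t=\max(X_t,\dots,X_{t+b-1}),\qquad Z_t=b\{1-F(M_t)\},\qquad \hat Z_t=b\{1-\hat F_n(M_t)\},
$$
where $\hat F_n(x)=(n+1)^{-1}\sum_{s\le n}\mathbf 1(X_s\le x)$. Disjoint and sliding blocks start at the points of
$$
\mathcal T_{\rm db}=\{1,b+1,\dots,n-b+1\},\qquad \mathcal T_{\rm sb}=\{1,2,\dots,n-b+1\},
$$
respectively. For disjoint blocks, an incomplete last block is discarded, so that $k$ is an integer. Given ${\rm m}\in\{{\rm db},{\rm sb}\}$, we write $\langle a_t\rangle$ for the average of $a_t$ over $t\in\mathcal T_{\rm m}$.

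If the extremal index is $\theta$, then $Z_1$ converges in law to an exponential variable $\xi$ with rate $\theta$. A function $f$ with moment $\varphi(\theta)=\mathbb Ef(\xi)$ thus leads to the estimator
$$
\hat\theta_{\rm m}=\varphi^{-1}\big(\langle f(\hat Z_t)\rangle\big).
$$
BJ study the following choices, where $\gamma$ is Euler's constant and $p>0$.

| Estimator | $f(x)$ | $\varphi(\theta)$ |
|---|---|---|
| CFG, $\hat\theta_{\rm m,C}$ | $\log x$ | $-\log\theta-\gamma$ |
| Madogram, $\hat\theta_{\rm m,M}$ | $e^{-x}$ | $\theta/(1+\theta)$ |
| Root, $\hat\theta_{{\rm m},p}$ | $x^{1/p}$ | $\theta^{-1/p}\,\Gamma(1+1/p)$ |

In each case $f$ is monotone and twice continuously differentiable on $(0,\infty)$, and there are $C,a\ge0$ with
$$
|xf'(x)|+|x^2f''(x)|\le C(1+x)^a. \tag{2.1}
$$
No other property of $f$ is needed until the variances are evaluated.

## 3. Mathematical preliminaries

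For $r\in\mathbb N$, $x\ge0$ and $J\subset(0,1]$, let
$$
N_r^{(x)}(J)=\#\{s:\ s/r\in J,\ U_s>1-x/r\},\qquad N_r^{(x)}=N_r^{(x)}((0,1]).
$$
For $\varepsilon\in(0,1)$, put $U_s^\varepsilon=U_s\mathbf 1(U_s>1-\varepsilon)$. Let $\alpha_\varepsilon(\ell)$ be the strong mixing coefficient of this censored sequence. It is the supremum of $|\mathbb P(B\cap B')-\mathbb P(B)\mathbb P(B')|$ over $j\ge1$, $B\in\sigma(U_s^\varepsilon:s\le j)$ and $B'\in\sigma(U_s^\varepsilon:s\ge j+\ell)$.

**Condition 3.1.**

(i) There is $\theta\in(0,1]$ such that $\mathbb P(N_r^{(x)}=0)\to e^{-\theta x}$ as $r\to\infty$, for all $x>0$. For $x>0$ and $z\in(0,1)$, the pairs $(N_r^{(x)}(J),N_r^{(zx)}(J))$ converge in law, jointly for finitely many intervals $J$, to the corresponding sums of marks of a marked Poisson process. This process has rate $\theta x$, and its marks are independent copies of a pair $(\xi_1^{(z)},\xi_2^{(z)})\sim\pi_2^{(z)}$ of nonnegative integers with $\xi_1^{(z)}\ge\max(1,\xi_2^{(z)})$.

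(ii) There is $\nu>2$ such that, for each $M>0$ and some $C_M<\infty$,
$$
\mathbb E|N_r^{(x)}-N_r^{(y)}|^\nu\le C_M|x-y|,\qquad x,y\in[0,M],\ r\in\mathbb N.
$$

(iii) We have $\alpha_\varepsilon(\ell)=O(\ell^{-\eta})$ for some $\varepsilon\in(0,1)$ and $\eta\ge3\nu/(\nu-2)$. Moreover, $k\to\infty$ and $k=O(b^2)$.

**Condition 3.2 (Integrability).** $\limsup_{n\to\infty}\mathbb E[f(Z_1)^2]<\infty$.

**Condition 3.3 (Bias).** $\mathbb Ef(Z_1)=\varphi(\theta)+o(k^{-1/2})$.

These conditions follow from the hypotheses of each of Theorems 4.1–4.3 in BJ, where $k\to\infty$ is understood.

Their Condition 3.1(i) requires an extremal index, the two-level long-range dependence condition $\Delta$, and convergence of the two-level cluster size laws to $\pi_2^{(z)}$. These are the classical sufficient conditions for $(N_r^{(x)}(\cdot),N_r^{(zx)}(\cdot))$ to converge to the compound Poisson process in (i) (Perfekt, 1994, Theorem 2.5; Robert, 2009, p. 278), and BJ impose them for that purpose. The counts on intervals then converge as well, because an interval of length $d$ has expected count at most $dx+o(1)$.

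Item (ii) is their Condition 3.1(ii), with $\nu=2+\delta$, and item (iii) is weaker than their Condition 3.1(iii). Condition 3.2 is weaker than its namesake in BJ and is automatic for the madogram. Condition 3.3 is unchanged.

We shall use Davydov's inequality (see Doukhan, 1994, Section 1.2.2). If $Y$ and $Y'$ are real and measurable with respect to two sigma-fields whose strong mixing coefficient is $\alpha$, then
$$
|\operatorname{Cov}(Y,Y')|\le8\,\alpha^{1-2/q}\|Y\|_q\|Y'\|_q,\qquad 2<q\le\infty. \tag{3.1}
$$

## 4. Asymptotic results

Let ${\rm m}\in\{{\rm db},{\rm sb}\}$, and put
$$
D(z)=\theta\,\mathbb E[\xi_1^{(z)}\xi_2^{(z)}]-\mathbb E[\xi_1^{(z)}\mathbf 1(\xi_2^{(z)}>0)].
$$
The first result is the main theorem of BJ, under weaker hypotheses.

**Theorem 4.1.** *If Conditions 3.1–3.3 hold with $f(x)=\log x$, then $\sqrt k(\hat\theta_{\rm m,C}-\theta)\xrightarrow{d}\mathcal N(0,\sigma^2_{\rm m,C})$, where*
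$$
\begin{aligned}
\sigma^2_{\rm db,C}&=2\theta^3\int_0^1\frac{D(z)}{z(1+z)}\,\mathrm dz+\{\pi^2/6-2\log2\}\theta^2,\\
\sigma^2_{\rm sb,C}&=\sigma^2_{\rm db,C}-\{\pi^2/6-8\log2+4\}\theta^2.
\end{aligned}
$$

The same proof gives the two companion results.

**Theorem 4.2.** *If Conditions 3.1 and 3.3 hold with $f(x)=e^{-x}$, then $\sqrt k(\hat\theta_{\rm m,M}-\theta)\xrightarrow{d}\mathcal N(0,\sigma^2_{\rm m,M})$, where*
$$
\begin{aligned}
\sigma^2_{\rm db,M}&=4\theta^2(1+\theta)\int_0^1\frac{D(z)}{(1+z)^3}\,\mathrm dz+\frac{\theta^2(1+\theta)}{2(2+\theta)},\\
\sigma^2_{\rm sb,M}&=\sigma^2_{\rm db,M}-(1+\theta)^2\Big\{\frac{3\theta+4}{2+\theta}-\frac{4(1+\theta)}{\theta}\log\frac{2+2\theta}{2+\theta}\Big\}.
\end{aligned}
$$

**Theorem 4.3.** *If Conditions 3.1–3.3 hold with $f(x)=x^{1/p}$, then $\sqrt k(\hat\theta_{{\rm m},p}-\theta)\xrightarrow{d}\mathcal N(0,\sigma^2_{{\rm m},p})$. With $\mathrm B_p=\Gamma(1/p)^2/\Gamma(2/p)$ and $\Gamma(\beta,y)=\int_y^\infty x^{\beta-1}e^{-x}\,\mathrm dx$, the variances are*
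$$
\begin{aligned}
\sigma^2_{{\rm db},p}&=\frac{4p\theta^3}{\mathrm B_p}\int_0^1\frac{\{D(z)+1/\theta\}\,z^{1/p-1}}{(1+z)^{1+2/p}}\,\mathrm dz+\Big\{\frac{2p^3}{\mathrm B_p}-p^2-2p\Big\}\theta^2,\\
\sigma^2_{{\rm sb},p}&=\sigma^2_{{\rm db},p}-\Big\{p^2+\frac{2p^3}{\mathrm B_p}-\frac{4p^2}{\Gamma(1/p)^2}\int_0^\infty(1-e^{-y})y^{1/p-2}\,\Gamma(1/p,y)\,\mathrm dy\Big\}\theta^2.
\end{aligned}
$$

**Remark 4.4.** The variances in Theorem 4.1 are exactly those of BJ. Theorems 4.2 and 4.3 correct three slips in the arXiv version of that paper.

- The term subtracted in $\sigma^2_{\rm sb,M}$ appears there without the delta-method factor $(1+\theta)^4$. Their Proposition A.5 and Lemma A.6 lead to the formula above. For independent data, the variance is about $0.2058$ rather than $0.3254$.
- By Lemma B.3 below, $D(z)+1/\theta=\theta\,\mathbb E[\xi_1^{(z)}\xi_2^{(z)}]+\mathbb E[\xi_1^{(z)}\mathbf 1(\xi_2^{(z)}=0)]$. In their $\sigma^2_{{\rm db},p}$, the factor $z^{1/p-1}$ is attached to the second summand only.
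- In their $\sigma^2_{{\rm sb},p}$, the coefficient $4p^2$ is printed as $4p$.

The values $15/16$ and $7/16$ for $p=1/2$ in their Example 4.4 agree with Theorem 4.3 as stated here.

## 5. Conclusion

After one-sided smoothing, pointwise variance bounds suffice to account for the ranks. Apart from textbook probability, the proof uses only the compound Poisson limit in Condition 3.1(i) and the inequality (3.1). It does not need items (iv)–(vi) of Condition 3.1 in BJ, the small-block sequence in their item (iii), or any of the four parts of their Condition 3.4. In particular, the number of blocks may grow arbitrarily slowly for the CFG-type estimator too.

## Appendix A. Proofs of Theorems 4.1–4.3

Throughout, $n$ is large. The letters $C,c$ denote positive constants, and $\Lambda$ denotes a factor of the form $C(\log k)^C$. All three may change from line to line. Put
$$
V_s=b(1-U_s),\qquad L=(20/\theta)\log k,\qquad \tau=k^{-2/3}.
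$$
Then $V_s$ is uniform on $[0,b]$ and $Z_t=\min(V_t,\dots,V_{t+b-1})$. Since $k=O(b^2)$, we have $L=o(b)$. Hence $V_s\wedge(L+1)$ is a function of $U_s^\varepsilon$, and the coefficients $\alpha=\alpha_\varepsilon$ apply to everything that happens below level $L+1$. By Condition 3.1(iii),
$$
\alpha(\ell)\le\alpha(\ell)^{1-2/\nu}\le C\ell^{-3},\qquad b^{-3}\le Ck^{-3/2}. \tag{A.1}
$$

We count exceedances in the whole sample and in a single block:
$$
G(x)=\frac1k\sum_{s=1}^n\mathbf 1(V_s<x),\qquad e_n(x)=\sqrt k\{G(x)-x\},\qquad K_t(x)=\sum_{s=t}^{t+b-1}\mathbf 1(V_s<x).
$$
Both $G(x)$ and $K_t(x)$ have mean $x$ for $x\in[0,b]$, and $Z_t\ge x$ if and only if $K_t(x)=0$. Define
$$
\zeta_t(x)=\theta e^{-\theta x}\{K_t(x)-x\}+\mathbf 1(Z_t\ge x)-\mathbb P(Z_1\ge x),\qquad
\Psi_t=\int_0^Lf'(x)\zeta_t(x)\,\mathrm dx.
$$
Finally, let $I_i=\{(i-1)b+1,\dots,ib\}$.

### A.1. Proof of the theorems

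Propositions A.1 and A.2 below, Condition 3.3 and the delta method show that $\sqrt k(\hat\theta_{\rm m}-\theta)$ is asymptotically centered normal with variance $v_{\rm m}/\varphi'(\theta)^2$. Here
$$
v_{\rm db}=A+Q(1),\qquad v_{\rm sb}=A+2\int_0^1Q(u)\,\mathrm du, \tag{A.2}
$$
where
$$
\begin{aligned}
A&=2\theta\int_0^1\{\theta D(z)-z\}\int_0^\infty x^2f'(x)f'(zx)e^{-\theta(1+z)x}\,\mathrm dx\,\mathrm dz,\\
Q(u)&=2\int_0^1\int_0^\infty xf'(x)f'(zx)e^{-\theta(1+z)x}(e^{u\theta zx}-1)\,\mathrm dx\,\mathrm dz.
\end{aligned}
$$
It remains to evaluate these integrals.

*Theorem 4.1.* For $f'(x)=1/x$, we get
$$
A=2\theta\int_0^1\frac{D(z)}{z(1+z)}\,\mathrm dz-2\log2.
$$
By Frullani's integral,
$$
Q(u)=2\int_0^1\log\frac{1+z}{1+(1-u)z}\,\frac{\mathrm dz}z=2\sum_{j\ge1}(-1)^{j-1}\frac{1-(1-u)^j}{j^2}.
$$
Thus $Q(1)=\pi^2/6$ and $2\int_0^1Q=4\sum_{j\ge1}(-1)^{j-1}/\{j(j+1)\}=8\log2-4$. Multiply (A.2) by $\varphi'(\theta)^{-2}=\theta^2$.

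*Theorem 4.2.* For $f'(x)=-e^{-x}$, we get
$$
A=\frac{4\theta}{(1+\theta)^3}\Big\{\theta\int_0^1\frac{D(z)}{(1+z)^3}\,\mathrm dz-\frac18\Big\},\qquad
Q(u)=\frac2{(1+\theta)(2+2\theta-u\theta)}-\frac1{(1+\theta)^2}.
$$
Insert these in (A.2) and multiply by $\varphi'(\theta)^{-2}=(1+\theta)^4$.

*Theorem 4.3.* Put $\beta=1/p$. We have $\theta D(z)-z=\{\theta D(z)+1\}-(1+z)$ and $\int_0^1z^{\beta-1}(1+z)^{-2\beta}\,\mathrm dz=\mathrm B_p/2$. Therefore
$$
A=\frac{2\beta^2\Gamma(1+2\beta)}{\theta^{2\beta}}\Big[\int_0^1\frac{\{\theta D(z)+1\}z^{\beta-1}}{(1+z)^{1+2\beta}}\,\mathrm dz-\frac{\mathrm B_p}2\Big].
$$
Substituting $y=zx$ in $Q$ gives
$$
\begin{aligned}
\theta^{2\beta}Q(1)&=\Gamma(1+2\beta)-\Gamma(1+\beta)^2,\\
2\theta^{2\beta}\int_0^1Q(u)\,\mathrm du&=4\beta^2\int_0^\infty(1-e^{-y})y^{\beta-2}\,\Gamma(\beta,y)\,\mathrm dy-2\Gamma(1+\beta)^2.
\end{aligned}
$$
Multiply (A.2) by $\varphi'(\theta)^{-2}=\theta^{2+2\beta}/\{\beta^4\Gamma(\beta)^2\}$. ∎

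### A.2. Linearization

**Proposition A.1.** *Under Conditions 3.1 and 3.2,*
$$
\sqrt k\,\{\langle f(\hat Z_t)\rangle-\mathbb Ef(Z_1)\}=\sqrt k\,\langle\Psi_t\rangle+o_{\mathbb P}(1).
$$

*Proof.* Replacing $f$ by $-f$ if necessary, assume that $f$ is nondecreasing. By Lemma B.1(c) and Markov's inequality, the event
$$
\Omega_n=\Big\{\max_{t\le n-b+1}Z_t<L-1,\ \ G(L)\le L^2\Big\}
$$
has probability tending to one.

Integrating (2.1) gives $|f(x)|\le C(1+x)^a(1+|\log x|)$. So $|f(x)|$, $|xf'(x)|$ and $|x^2f''(x)|$ are at most $\Lambda$ on $[1/(2k),2L^2]$. For $y$ and $y'=y(1+w)$ in this interval, it follows that
$$
|f(y')-f(y)|\le\Lambda|w|,\qquad |f(y')-f(y)-f'(y)(y'-y)|\le\Lambda w^2. \tag{A.3}
$$
For $w\ge-1/2$ this is Taylor's theorem. For $w<-1/2$ it holds because both left-hand sides are at most $\Lambda$.

*Step 1: one-sided smoothing.* The functions
$$
\hat g(x)=f\{G(x)+1/k\},\qquad g(x)=f(x_++1/k)
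$$
are nondecreasing on $\mathbb R$ and agree on $(-\infty,0]$. Since $F$ is continuous, almost surely $X_s>X_t$ if and only if $V_s<V_t$. Consequently, whether or not there are ties,
$$
\hat Z_t=\frac n{n+1}\{G(Z_t)+1/k\}.
$$
By (A.3), we have $|f(\hat Z_t)-\hat g(Z_t)|\le\Lambda/n$ on $\Omega_n$.

Consider the two probability densities
$$
h^\pm(x)=\tau^{-1}\big\langle\mathbf 1\{0\le\pm(x-Z_t)\le\tau\}\big\rangle.
$$
Monotonicity of $\hat g$ gives
$$
\int\hat g\,h^-\ \le\ \langle\hat g(Z_t)\rangle\ \le\ \int\hat g\,h^+. \tag{A.4}
$$
We show that the two bounds have the same expansion.

Let $h$ be either density, and put $\bar h=\mathbb Eh$. On $\Omega_n$, the function $h$ vanishes beyond $L$, so
$$
\int\hat g\,h=\langle f(Z_t)\rangle+k^{-1/2}\int_0^Lg'e_n\bar h+R_1+R_2+R_3, \tag{A.5}
$$
where
$$
R_1=\int gh-\langle f(Z_t)\rangle,\qquad
R_2=\int_0^L(\hat g-g)(h-\bar h),\qquad
R_3=\int_0^L(\hat g-g-k^{-1/2}g'e_n)\,\bar h.
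$$
By Lemma B.1(a), the density of $Z_1$ is at most one. Together with monotonicity, this yields
$$
\begin{aligned}
\mathbb E[|R_1|\mathbf 1_{\Omega_n}]&\le\int_0^L\{g(x+\tau)-g(x-\tau)+g(x)-f(x)\}\,\mathrm dx\\
&\le2\tau\{g(L+\tau)-g(0)\}+\int_L^{L+1/k}f-\int_0^{1/k}f\ \le\ \Lambda\tau.
\end{aligned}
$$
For the other two terms, apply (A.3) with $y=x+1/k$ and $w=w(x)=\{G(x)-x\}/(x+1/k)$. For $x\in[0,L]$, Lemmas B.2(a), B.2(c) and B.1(a) give, in turn,
$$
\mathbb E[w(x)^2]\le\frac Ck\Big(1+\frac1{x+1/k}\Big),\qquad \operatorname{Var}h(x)\le\frac C{k\tau},\qquad \bar h(x)\le1.
$$
In particular $\mathbb E\int_0^Lw^2\le\Lambda/k$. Using the Cauchy–Schwarz inequality for $R_2$, we obtain
$$
\mathbb E[|R_2|\mathbf 1_{\Omega_n}]\le\frac\Lambda{k\sqrt\tau},\qquad \mathbb E[|R_3|\mathbf 1_{\Omega_n}]\le\frac\Lambda k.
$$
All three remainders are therefore $O_{\mathbb P}(\Lambda k^{-2/3})=o_{\mathbb P}(k^{-1/2})$.

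*Step 2: replacing $\bar h$ by its limit.* The nonrandom function $\bar h$ is the density of a perturbation of $Z_1$ by at most $\tau$. On an auxiliary space with expectation $\mathbb E'$, we can thus choose $W_n$ with density $\bar h$ and $W\sim\operatorname{Exp}(\theta)$ such that $W_n\to W$ almost surely. By Minkowski's inequality,
$$
\Big\|\int_0^Lg'e_n\bar h-\int_0^Lf'(x)e_n(x)\theta e^{-\theta x}\,\mathrm dx\Big\|_2\le\mathbb E'd_n(W_n,W),
$$
where
$$
d_n(x,y)=\big\|(g'e_n\mathbf 1_{(0,L]})(x)-(f'e_n\mathbf 1_{(0,L]})(y)\big\|_2.
$$
Lemma B.2(b) implies that $d_n(x_n,x)\to0$ whenever $x_n\to x>0$. By (2.1) and Lemma B.2(a),(b),
$$
d_n(x,y)\le\psi_n(x)+\psi_n(y),\qquad \psi_n(x)=C(x^{1/\nu-1}+x^a)\mathbf 1_{(0,L]}(x).
$$
The variables $\psi_n(W_n)$ and $\psi_n(W)$ are uniformly integrable. Indeed, $W_n$ and $W$ have densities at most one, and by Lemma B.1(c) their tail probabilities are at most $Ce^{-cx}$ on $[0,L]$. Hence $\mathbb E'd_n(W_n,W)\to0$.

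This holds for both $h^-$ and $h^+$, so (A.4) and (A.5) give
$$
\sqrt k\,\langle f(\hat Z_t)-f(Z_t)\rangle=\int_0^Lf'(x)e_n(x)\theta e^{-\theta x}\,\mathrm dx+o_{\mathbb P}(1). \tag{A.6}
$$

*Step 3: collecting terms.* For disjoint blocks, $G(x)=\langle K_t(x)\rangle$. For sliding blocks, $G(x)$ and $\langle K_t(x)\rangle$ are weighted sums of the indicators $\mathbf 1(V_s<x)$, each of mean $x/b$. Their weights differ by $O(k^{-2})$, except at the at most $2b$ indices near the ends of the sample, where they differ by $O(k^{-1})$. Thus $\mathbb E|G(x)-\langle K_t(x)\rangle|\le Cx/k$, and we may replace $e_n(x)$ in (A.6) by $\sqrt k\,\langle K_t(x)-x\rangle$.

Next, $f(Z_t)=f(Z_t\wedge L)$ on $\Omega_n$, and
$$
f(Z_t\wedge L)-\mathbb Ef(Z_1\wedge L)=\int_0^Lf'(x)\{\mathbf 1(Z_t\ge x)-\mathbb P(Z_1\ge x)\}\,\mathrm dx.
$$
By Condition 3.2 and Lemma B.1(c),
$$
|\mathbb Ef(Z_1)-\mathbb Ef(Z_1\wedge L)|\le\{\|f(Z_1)\|_2+|f(L)|\}\,\mathbb P(Z_1\ge L)^{1/2}\le\Lambda k^{-5/8}=o(k^{-1/2}).
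$$
Adding $\sqrt k\,\{\langle f(Z_t)\rangle-\mathbb Ef(Z_1)\}$ to both sides of (A.6) proves the proposition. ∎

### A.3. Normality of the linear term

**Proposition A.2.** *Under Condition 3.1, $\sqrt k\,\langle\Psi_t\rangle\xrightarrow{d}\mathcal N(0,v_{\rm m})$, with $v_{\rm m}$ as in (A.2).*

*Proof.* Lemma B.1 gives $\|\zeta_t(x)\|_\nu\le Cx^{1/\nu}e^{-cx}$ on $(0,L]$. This bound is integrable against $|f'|$ on $(0,\infty)$. So $(\Psi_t)$ is stationary and centered, with $\|\Psi_t\|_\nu\le C$.

Put $c_n(t)=\operatorname{Cov}(\Psi_1,\Psi_{1+t})$. By (3.1) and (A.1), $|c_n(t)|\le C(1+t/b)^{-3}$. Write $c_n(t)$ as a double integral over two levels, denoting the larger by $x$ and the smaller by $zx$. Lemma B.3 and dominated convergence give, for each $s\ge0$,
$$
c_n(\lfloor sb\rfloor)\to uA+Q(u),\qquad u=(1-s)_+. \tag{A.7}
$$
The limiting integral converges absolutely. So does $Q(u)$, because $e^{-\theta zx}(e^{u\theta zx}-1)\le\theta zx$, and hence so does $A$.

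Let $Y_i=\Psi_{(i-1)b+1}$ for disjoint blocks and $Y_i=b^{-1}\sum_{t\in I_i}\Psi_t$ for sliding blocks. With $\ell=\lceil\log k\rceil$, the quantity $\ell^{-1}\operatorname{Var}(Y_1+\dots+Y_\ell)$ equals
$$
\sum_{|j|<\ell}\Big(1-\frac{|j|}\ell\Big)c_n(|j|b)\qquad\text{or}\qquad\frac1b\sum_{|t|<\ell b}\Big(1-\frac{|t|}{\ell b}\Big)c_n(|t|),
$$
respectively. By (A.7) and dominated convergence, it tends to $v_{\rm m}$.

Set $q=\lfloor(k-1)/(\ell+2)\rfloor$. Only a fraction $O(\ell/k)$ of $\mathcal T_{\rm m}$ lies beyond $q(\ell+2)b$, so
$$
\sqrt k\,\langle\Psi_t\rangle=\frac{1+o(1)}{\sqrt k}\sum_{i\le q(\ell+2)}Y_i+o_{\mathbb P}(1).
$$
Split the sum into $q$ runs of length $\ell+2$ and delete the last two terms of each run. By (B.1), the sum of the deleted terms has variance $O(q)=o(k)$.

The remaining run sums $S_1,\dots,S_q$ are identically distributed and depend on time intervals at least $b$ apart. Apply (3.1) repeatedly, with the supremum norm, to real and imaginary parts. This shows that replacing the $S_j$ by independent copies changes the characteristic function of their sum by at most $Cq\,\alpha(b)\to0$. Finally,
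$$
qk^{-1}\operatorname{Var}S_1\to v_{\rm m},\qquad qk^{-\nu/2}\,\mathbb E|S_1|^\nu\le Ck^{1-\nu/2}\ell^\nu\to0.
$$
Lyapunov's theorem completes the proof. ∎

## Appendix B. Auxiliary results

Only Condition 3.1 is assumed here. The notation is that introduced at the start of Appendix A.

**Lemma B.1.**

(a) *$Z_1$ has a density bounded by one.*

(b) *$\|K_1(x)\|_q\le C(x^{1/q}+x)$ for $q\in\{2,\nu\}$ and $x\in[0,L]$.*

(c) *$\mathbb P(Z_1\ge x)\le Ce^{-\theta x/16}$ for $x\in[0,L]$, and $\mathbb P(\max_{t\le n-b+1}Z_t\ge L-1)\to0$.*

**Lemma B.2.** *For finitely many variables $Y_i$, where $Y_i$ is a function of $(U_s^\varepsilon:s\in I_i\cup I_{i+1})$,*
$$
\operatorname{Var}\sum_iY_i\le C\sum_i\big(\|Y_i\|_2^2+k^{-1}\|Y_i\|_\nu^2\big). \tag{B.1}
$$
*In particular:*

(a) *$\|e_n(x)\|_2^2\le C(x+x^2+1/k)$ for $x\in[0,L]$.*

(b) *For each fixed $M$, $\|e_n(x)-e_n(y)\|_2\le C_M'|x-y|^{1/\nu}$ for $x,y\in[0,M]$.*

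(c) *$\operatorname{Var}\langle\mathbf 1(Z_t\in J)\rangle\le C\tau/k$ for every interval $J\subset(-\infty,L+1)$ of length $\tau$.*

**Lemma B.3.** *Let $x>0$, $z\in(0,1)$ and $s\ge0$. Put $t=1+\lfloor sb\rfloor$ and $u=(1-s)_+$. Then both $\operatorname{Cov}\{\zeta_1(x),\zeta_t(zx)\}$ and $\operatorname{Cov}\{\zeta_t(x),\zeta_1(zx)\}$ converge to*
$$
e^{-\theta(1+z)x}\big[u\theta x\{\theta D(z)-z\}+e^{u\theta zx}-1\big].
$$
*Moreover, $\mathbb E\xi_1^{(z)}=1/\theta$.*

*Proof of Lemma B.1.* (a) For a Borel set $J$, we have $\mathbb P(Z_1\in J)\le\sum_{s\le b}\mathbb P(V_s\in J)$. This is at most the Lebesgue measure of $J$.

(b) For $x\le1$, the count $K_1(x)=N_b^{(x)}$ is an integer, so Condition 3.1(ii) gives $\mathbb E[K_1(x)^2]\le\mathbb E[K_1(x)^\nu]\le Cx$.

For $x\in[1,L]$, put $r=\lceil b/x\rceil$, so that $1\le rx/b\le2$. The number of $V_s<x$ in an interval of $r$ indices has the law of $N_r^{(rx/b)}$, whose $L^\nu$-norm is bounded. A block is covered by $\lceil x\rceil$ such intervals, and Minkowski's inequality gives the claim.

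(c) We may assume $x\in[1,L]$, and we keep the same $r$. Since $r\ge b/L\to\infty$, an interval of $r$ indices contains no $V_s<x$ with probability at most $\mathbb P(N_r^{(1)}=0)\le e^{-\theta/2}$.

Let $b'=\lceil b/2\rceil$ and $Z'=\min(V_1,\dots,V_{b'})\ge Z_1$. The set $\{1,\dots,b'\}$ contains $j=\lfloor x/8\rfloor$ intervals of length $r$ separated by gaps of length $r$, because $2rj\le b/2$. By the definition of $\alpha$ and (A.1),
$$
\mathbb P(Z'\ge x)\le e^{-\theta j/2}+j\alpha(r)\le Ce^{-\theta x/16}+CL^4b^{-3}\le Ce^{-\theta x/16}.
$$
The last step uses $L^4b^{-3}\le Ck^{-5/4}=Ce^{-\theta L/16}$.

Every block of length $b$ in the sample contains one of the at most $2k$ intervals $\{(i-1)b'+1,\dots,ib'\}\subset\{1,\dots,n\}$. Hence
$$
\mathbb P\Big(\max_{t\le n-b+1}Z_t\ge L-1\Big)\le2k\,\mathbb P(Z'\ge L-1)\le Ck^{-1/4}.\qquad∎
$$

*Proof of Lemma B.2.* For $|i-j|\le2$, bound $|\operatorname{Cov}(Y_i,Y_j)|$ by $\|Y_i\|_2\|Y_j\|_2$. For $|i-j|\ge3$, (3.1) and (A.1) give the bound $Ck^{-1}(|i-j|-2)^{-3}\|Y_i\|_\nu\|Y_j\|_\nu$. Summing, and using $2yy'\le y^2+y'^2$, proves (B.1).

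For (a) and (b), take $Y_i=k^{-1/2}\#\{s\in I_i:s\le n,\ y\le V_s<x\}$ for $i\le\lceil k\rceil$. Then (a) follows from Lemma B.1(b) with $y=0$, and (b) follows from Condition 3.1(ii).

For (c), take $Y_i=|\mathcal T_{\rm m}|^{-1}\sum_{t\in\mathcal T_{\rm m}\cap I_i}\mathbf 1(Z_t\in J)$. Then $|Y_i|\le C/k$, and $\|Y_i\|_2\le C\sqrt\tau/k$ by Lemma B.1(a). So the variance is at most $C(\tau+1/k)/k\le C\tau/k$. ∎

*Proof of Lemma B.3.* Put $y=zx$ and drop the superscript $(z)$. Choose an integer $M\ge s+1$, apply Condition 3.1(i) with $r=Mb$ and levels $Mx$ and $My$, and measure time in units of $b$.

In either order of the two blocks, the counts at levels $x$ and $y$ converge jointly to a pair $(K,K')$ built from a marked Poisson process of rate $\theta x$. Here $K$ sums the marks $\xi_1$ over one unit interval, $K'$ sums the marks $\xi_2$ over another, and the two intervals overlap in length $u$.

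By Lemma B.1(b), the moments of order at most two converge as well. In particular, $\mathbb EK=x$ and $\mathbb EK'=y$. Also $\mathbb P(K'=0)=e^{-\theta y}$. These three identities say that
$$
\mathbb E\xi_1=1/\theta,\qquad \mathbb E\xi_2=z/\theta,\qquad \mathbb P(\xi_2>0)=z.
$$
Conditioning on $K=0$ deletes all points in the first interval. Conditioning on $K'=0$ deletes the points in the second interval that have $\xi_2>0$. In both cases the law of the remaining points is unchanged. Together with the covariance formula for Poisson sums, this gives
$$
\begin{aligned}
\operatorname{Cov}(K,K')&=u\theta x\,\mathbb E[\xi_1\xi_2],\\
\operatorname{Cov}\{K,\mathbf 1(K'=0)\}&=-u\theta x\,\mathbb E[\xi_1\mathbf 1(\xi_2>0)]\,e^{-\theta y},\\
\operatorname{Cov}\{\mathbf 1(K=0),K'\}&=-uy\,e^{-\theta x},\\
\operatorname{Cov}\{\mathbf 1(K=0),\mathbf 1(K'=0)\}&=e^{-\theta(x+y)}(e^{u\theta y}-1).
\end{aligned}
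$$
Multiply the four lines by $\theta^2e^{-\theta(x+y)}$, $\theta e^{-\theta x}$, $\theta e^{-\theta y}$ and $1$, respectively, and add. ∎
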